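\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\loss}{\ell^\theta}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}

\title{A Note on a Wasserstein Bound for\\
Denoising Diffusion Probabilistic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein distance between a diffusion model and its target can be
bounded from a finite sample. \citet{mr} proved such a bound, made of a
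reconstruction loss, a prior-matching term, a diameter term, and two terms
involving the Lipschitz constants of the backward process. We give a short,
self-contained proof of their theorem: it is the textbook proof of
Hoeffding's inequality with one added use of Jensen's inequality. The proof
never examines the individual backward steps. As a result, it also shows that
the Lipschitz assumption and the last two terms can be deleted, with all
other constants unchanged.
\end{abstract}

\section{Introduction}

A denoising diffusion probabilistic model, or DDPM \citep{sohl,ho}, generates
data by passing noise through a chain of learned transitions. A basic
question is how far the law of its output lies from the law of the data.
\citet[Theorem~3.1]{mr} gave a high-probability answer in Wasserstein
distance, valid for every data distribution on a bounded set and requiring no
estimate of the score error. The purpose of this note is to simplify the
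proof of that theorem.

\subsection{Related Works}

Wasserstein guarantees for diffusion models are usually expressed through the
accuracy of the learned score; see for instance \citet{debortoli} and
\citet{koike}. \citet{mr} instead regard a DDPM as a variational autoencoder
(VAE). They insert an auxiliary \emph{regenerated distribution} between the
target and the model and apply the triangle inequality. One of the resulting
distances is bounded in their Lemma~3.2, which imports a PAC-Bayesian
inequality for conditional posteriors from \citet[Lemma~B.1]{mcg}. The other
takes their Lemmas~3.3--3.5: a one-step estimate for two copies of the
backward chain, an induction over time, and a coupling argument. This second
half is responsible for the Lipschitz assumption and for two terms of the
bound.

The work closest to ours in method is that of \citet[Theorem~4.1 and
Corollary~4.2]{czs}. They observed that the triangle inequality in the VAE
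analysis of \citet{mcg} can be avoided, by coupling the target and the model
independently and using sub-Gaussianity of the loss under that joint law. We
use the same idea, and the credit for it is theirs. Their result allows the
generator to depend on the sample, at the cost of a mutual information term.
It is an inequality between expectations over the sample, so it does not by
itself give the theorem of \citet{mr}; for conversion to high probability they
refer to \citet{xr}.

Our remaining tools are classical. Lemma~\ref{lem-lower} is the easy half of
the variational formula of \citet{dv}, known in the VAE literature as the
evidence lower bound. Combining it with Markov's inequality and Hoeffding's
lemma is the usual pattern of PAC-Bayesian proofs \citep{catoni,alquier}, and
it also underlies the lemma imported by \citet{mr}.

\subsection{Our contributions}

We prove the theorem of \citet{mr}, with its exact constants, by bounding one
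sum of $n$ i.i.d.\ real random variables from below and from above. The
regenerated distribution, the triangle inequality for the Wasserstein
distance, the comparison of two backward chains, and the induction over time
all disappear, and no new tool takes their place. We do not invoke a
PAC-Bayesian theorem. Apart from the inequalities of Jensen and Markov, we use
only Hoeffding's lemma, whose proof is included. The bound we obtain is
smaller than the original one and holds without the Lipschitz assumption.

\section{Preliminaries}

We keep the setting and most of the notation of \citet{mr}. The data
distribution $\mu$ is an arbitrary probability measure on a set
$\X\subseteq\R^D$, and $\norm{\cdot}$ is the Euclidean norm. All sets, maps
and kernels are Borel. The Wasserstein distance $W_1(\mu,\nu)$ is the infimum
of $\E\norm{\x-\y}$ over all joint laws with $\x\sim\mu$ and $\y\sim\nu$. We
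set $\KL{q}{p}=\E_q\log\frac{dq}{dp}$ if $q\ll p$, and $\KL{q}{p}=\infty$
otherwise.

Hoeffding's lemma \citep{hoeffding}, proved in Appendix~\ref{app}, says that a
random variable $U$ with values in $[0,\Delta]$ satisfies
\begin{equation}\label{eq-hoeffding}
\log\E e^{-sU}\le -s\E U+\frac{s^2\Delta^2}{8}
\qquad\text{for all } s>0.
\end{equation}

\subsection{Denoising Diffusion Models}

\paragraph{The forward process.}
Starting at $\x_0\in\X$, a Markov chain adds noise for $T$ steps. We only need
the law $q(\x_T|\x_0)$ of its last state, which is meant to approximate a
fixed prior $p(\x_T)$ on $\R^D$, typically $\mathcal N(\mathbf 0,\I)$.

\paragraph{The backward process.}
Starting at $\x_T\in\R^D$, one draws
$\x_{t-1}\sim\mathcal N(g_\theta^t(\x_t),\sigma_t^2\I)$ for $t=T,\dots,2$ and
outputs $\hat\x_0=g_\theta^1(\x_1)$. Here $\sigma_t\ge0$ and
$g_\theta^t:\R^D\to\R^D$ for $t\ge2$, while $g_\theta^1:\R^D\to\X$. We write
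$p_\theta(\hat\x_0|\x_T)$ for the law of the output given the starting point.
The learned distribution $\pi_\theta$ is the law of the output when
$\x_T\sim p$. As in \citet{mr}, the parameter $\theta$ is fixed before the
sample appearing in the bound is drawn.

\subsection{Additional Definitions}

For $\x_T\in\R^D$ and $\x_0\in\X$, the reconstruction loss is
\[
\loss(\x_T,\x_0)=\E_{p_\theta(\hat\x_0|\x_T)}\norm{\x_0-\hat\x_0}.
\]
Let $L$ be its mean when $\x_0\sim\mu$ and $\x_T\sim p$ are independent. The
output $\hat\x_0$ then has law $\pi_\theta$ and is independent of $\x_0$.
Since $\mu\otimes\pi_\theta$ is one of the joint laws in the definition of
$W_1$,
\begin{equation}\label{eq-L}
L=\E_{\x_0\sim\mu}\ \E_{p(\x_T)}\loss(\x_T,\x_0)
 =\E_{\x_0\sim\mu}\ \E_{\hat\x_0\sim\pi_\theta}\norm{\x_0-\hat\x_0}
 \ \ge\ W_1(\mu,\pi_\theta).
\end{equation}

\subsection{Our Approach}

We bound $L$. The original proof centers the loss at its conditional mean
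$\E_{\x\sim\mu}\loss(\x_T,\x)$. This is a function of $\x_T$, so changing the
law of $\x_T$ from $p$ to $q$ moves the center too. One ends up with a bound
for the regenerated distribution, and Lipschitz estimates are needed to return
to $\pi_\theta$. We center the loss at the constant $L$, which a change of
measure cannot move. This costs nothing, because the error term in
\eqref{eq-hoeffding} depends only on the range of the loss.

\section{Main Result}

\subsection{Theorem Statement}

\begin{theorem}\label{thm}
Suppose that $\X$ has diameter $\Delta<\infty$, and fix $\lambda>0$ and
$\delta\in(0,1)$. If $\x_0^1,\dots,\x_0^n$ are drawn independently from $\mu$,
then with probability at least $1-\delta$,
\begin{equation}\label{eq-main}
W_1(\mu,\pi_\theta)\le
\frac1n\sum_{i=1}^n\E_{q(\x_T|\x_0^i)}\loss(\x_T,\x_0^i)
+\frac1\lambda\left[\sum_{i=1}^n\KL{q(\x_T|\x_0^i)}{p(\x_T)}
+\log\frac1\delta\right]
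+\frac{\lambda\Delta^2}{8n}.
\end{equation}
\end{theorem}

Theorem~3.1 of \citet{mr} assumes in addition that each $g_\theta^t$ is
$K_\theta^t$-Lipschitz, and concludes that \eqref{eq-main} holds with
\begin{equation}\label{eq-extra}
\left(\prod_{t=1}^T K_\theta^t\right)\frac1n\sum_{i=1}^n
\E_{q(\x_T|\x_0^i)}\ \E_{p(\y_T)}\norm{\x_T-\y_T}
+\left(\sum_{t=2}^T\sigma_t\prod_{j=1}^{t-1}K_\theta^j\right)
\E\norm{\boldsymbol\epsilon-\boldsymbol\epsilon'}
\end{equation}
added to the right-hand side, where $\boldsymbol\epsilon$ and
$\boldsymbol\epsilon'$ are independent standard Gaussian vectors. Since
\eqref{eq-extra} is nonnegative, Theorem~\ref{thm} implies their theorem in
full.

\begin{remark}
Three comments clarify the scope of the result. None is needed for the proof.
\begin{itemize}
\item We use only one property of the backward process: its output lies in
$\X$. Hence \eqref{eq-main} holds for any Markov kernel from the latent space
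to $\X$, including deterministic samplers and discontinuous decoders.

\item The original theorem already contains Hoeffding's inequality, so any
proof of it must prove that inequality as well. Indeed, take $\X=[0,\Delta]$,
$T=1$, $g_\theta^1\equiv0$ and $q(\cdot|x_0)=p=\mathcal N(0,1)$. Then
$W_1(\mu,\pi_\theta)=\E_\mu x$ and $\loss(x_1,x_0)=x_0$, and the KL terms
vanish. Choosing $\lambda=\sqrt{8n\log(1/\delta)}/\Delta$ and letting
$K_\theta^1\downarrow0$ gives
$\E_\mu x\le\frac1n\sum_i x_0^i+\Delta\sqrt{\log(1/\delta)/(2n)}$ with
probability at least $1-\delta$.

\item Deleting \eqref{eq-extra} does not make the bound tend to $0$. On the
event constructed below, the right-hand side of \eqref{eq-main} is at least
$L$, and the triangle inequality gives $L\ge\frac12\E\norm{\x-\x'}$ for
independent $\x,\x'\sim\mu$. This is so even when $\pi_\theta=\mu$. The
original bound, being larger, has the same limitation.
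\end{itemize}
\end{remark}

\subsection{Proof of the main theorem}

Both $\x_0$ and $\hat\x_0$ lie in $\X$, so $0\le\loss\le\Delta$. Put
$s=\lambda/n$ and define
\[
\varphi(\x_0)=\E_{p(\x_T)}e^{-s\loss(\x_T,\x_0)}\ \in\ [e^{-s\Delta},1].
\]
We bound $\sum_i\log\varphi(\x_0^i)$ from both sides. The lower bound holds
term by term.

\begin{lemma}\label{lem-lower}
For every $\x_0\in\X$ and every probability measure $q$ on $\R^D$,
\[
\log\varphi(\x_0)\ge-s\E_{q(\x_T)}\loss(\x_T,\x_0)-\KL{q}{p}.
\]
\end{lemma}

\begin{proof}
We may assume $\KL{q}{p}<\infty$. Let $r=dq/dp$. Restricting the integral to
$\{r>0\}$ and then applying Jensen's inequality gives
\[
\varphi(\x_0)
\ge\int_{\{r>0\}}e^{-s\loss(\cdot,\x_0)}\,dp
=\int e^{-s\loss(\cdot,\x_0)-\log r}\,dq
\ge\exp\left(-s\int\loss(\cdot,\x_0)\,dq-\KL{q}{p}\right).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem-upper}
With probability at least $1-\delta$,
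\[
\sum_{i=1}^n\log\varphi(\x_0^i)
\le-\lambda L+\frac{\lambda^2\Delta^2}{8n}+\log\frac1\delta.
\]
\end{lemma}

\begin{proof}
By independence, $\prod_i\varphi(\x_0^i)$ has mean $(\E_\mu\varphi)^n$. By
Markov's inequality, with probability at least $1-\delta$,
\[
\sum_{i=1}^n\log\varphi(\x_0^i)\le n\log\E_\mu\varphi+\log\frac1\delta.
\]
Now $\E_\mu\varphi=\E e^{-sU}$, where $U=\loss(\x_T,\x_0)$ with
$(\x_T,\x_0)\sim p\otimes\mu$. This variable lies in $[0,\Delta]$ and has mean
$L$, so \eqref{eq-hoeffding} gives
$n\log\E_\mu\varphi\le-nsL+ns^2\Delta^2/8=-\lambda L+\lambda^2\Delta^2/(8n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Apply Lemma~\ref{lem-lower} to each $\x_0^i$ with $q=q(\cdot|\x_0^i)$ and sum
over $i$. On the event of Lemma~\ref{lem-upper},
\[
-\frac\lambda n\sum_{i=1}^n\E_{q(\x_T|\x_0^i)}\loss(\x_T,\x_0^i)
-\sum_{i=1}^n\KL{q(\x_T|\x_0^i)}{p(\x_T)}
\le-\lambda L+\frac{\lambda^2\Delta^2}{8n}+\log\frac1\delta.
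\]
After division by $\lambda$, this says that $L$ is at most the right-hand side
of \eqref{eq-main}. By \eqref{eq-L}, so is $W_1(\mu,\pi_\theta)$.
\end{proof}

\subsection{Special case of a Gaussian forward process}

In the model of \citet{ho}, the prior is $\mathcal N(\mathbf 0,\I)$ and
$q(\x_T|\x_0)=\mathcal N(\sqrt{\bar\alpha_T}\,\x_0,(1-\bar\alpha_T)\I)$, where
$\bar\alpha_T\in(0,1)$ is determined by the noise schedule. Inserting the
KL divergence between these two Gaussians in \eqref{eq-main}, we find that
with probability at least $1-\delta$,
\begin{align*}
W_1(\mu,\pi_\theta)\le{}&
\frac1n\sum_{i=1}^n\E_{q(\x_T|\x_0^i)}\loss(\x_T,\x_0^i)
+\frac1\lambda\log\frac1\delta+\frac{\lambda\Delta^2}{8n}\\
&+\frac1{2\lambda}\sum_{i=1}^n
\left[\bar\alpha_T\norm{\x_0^i}^2-D\bar\alpha_T-D\log(1-\bar\alpha_T)\right].
\end{align*}
The trained network now enters only through the reconstruction loss, so the
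bound can be evaluated without estimating any Lipschitz constant.

\section{Conclusion}

The theorem of \citet{mr} follows from one use each of Jensen's inequality,
Markov's inequality and Hoeffding's lemma. Once the loss is centered at its
overall mean, there is no need to follow the backward process step by step,
and the Lipschitz assumption disappears together with the two terms it
produced. A bound that vanishes for a perfect model would require going beyond
the independent coupling in \eqref{eq-L}.

\appendix
\section{Omitted Proof}\label{app}

We reproduce the standard argument for Hoeffding's lemma; see
\citet[Lemma~2.2]{blm}.

\begin{proof}[Proof of \eqref{eq-hoeffding}]
Let $\psi(u)=\log\E e^{-uU}$. As $U$ is bounded, we may differentiate under
the expectation. We find $\psi(0)=0$ and $\psi'(0)=-\E U$, and $\psi''(u)$ is
the variance of $U$ under the probability measure with density
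$e^{-uU-\psi(u)}$. This variance is at most $\Delta^2/4$, because
$|U-\Delta/2|\le\Delta/2$. Taylor's theorem gives
$\psi(s)\le-s\E U+s^2\Delta^2/8$.
\end{proof}

\end{document}
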